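# Is the Gaussian Error Model Enough? Near-Optimal and Dimension-Free Guarantees for Benchmark Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Benchmark compression estimates the scores of $M$ models on $N$ items from a subset of $k$ items. Ling et al. (2026) describe the mean absolute error (MAE) of a random subset by a Gaussian model. Their theorem assumes equicorrelated models, keeps $M$ fixed, and has no error bound. We prove that, for every score matrix and every $M$, the MAE distribution is within $K\log^2(eh)/k$ of the Gaussian prediction in quadratic Wasserstein distance. Here $h=\min\{k,N-k\}$ and $K$ is an absolute constant. The bound is optimal up to the logarithmic factor, and one coupling attains it for all convex 1-Lipschitz losses. It holds even when the error vector itself is far from Gaussian. We deduce two-sided tail bounds and identify the quantity that governs the instability of random sampling. We also show that BestRand with a finite pool has stochastically no larger MAE than random sampling, up to an error of the same order.

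## 1 Introduction

Evaluating many foundation models on a full benchmark is expensive, so it is common to use a random subset of the items. To judge the risk of doing so, one needs the distribution of the resulting error. Theorem 1 of Ling et al. (2026) replaces the vector of model errors by a Gaussian vector and derives an approximate lower bound on the tail of the MAE. Its proof is a central limit theorem in fixed dimension. It does not cover a model panel that grows with the subset, although a leaderboard can contain more models than the subset has items.

Existing quantitative central limit theorems leave a wide gap here. Those with rate near $h^{-1/2}$ pay a power of the dimension when applied to the MAE, and the dimension-free bounds that we know of have rate $h^{-1/6}$ at best. We obtain the rate $h^{-1/2}$, up to logarithms, with no dependence on the dimension or the covariance.

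Appendix C compares earlier work and credits the tools we use. Our contributions are the following.

- **Theory.** We give a finite-sample Gaussian approximation to the MAE for arbitrary score matrices (Theorem 1) and show that its rate is nearly optimal (Theorem 3).
- **Method.** We prove a guarantee for the MAE of BestRand as it is implemented (Theorem 2). The earlier guarantee concerns the variance of the common shift, for an idealized rule, within a Gaussian model.

## 2 Theory: Coupling the Losses

**Preliminaries.** Fix a score matrix $X\in[0,1]^{N\times M}$ with rows $X_s$. Draw $\mathcal S$ uniformly among the $k$-subsets of items, where $1\le k<N$. Put
$$\mu=\frac1N\sum_sX_s,\qquad C=\frac1N\sum_s(X_s-\mu)(X_s-\mu)^\top,\qquad E=\frac1k\sum_{s\in\mathcal S}X_s-\mu .$$
Then $\mathrm{Cov}(E)=c(k)^2C$, where $c(k)^2=(N-k)/[k(N-1)]$. With $\|x\|_{\rm av}=M^{-1}\sum_m|x_m|$, the MAE and its Gaussian prediction are
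$$\mathrm{MAE}=\|E\|_{\rm av},\qquad T=\|G\|_{\rm av},\qquad G\sim\mathcal N(0,c(k)^2C).$$

We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, $W_2$ for the quadratic Wasserstein distance, and $\ell(n)=\log(en)$. Let $\mathcal F$ be the class of losses
$$F(x)=\frac1M\sum_{m=1}^M\psi_m(x_m),\qquad \psi_m:\mathbb R\to\mathbb R\ \text{ convex and 1-Lipschitz}.$$
It contains the losses that define the MAE and the common shift $\bar E=M^{-1}\sum_mE_m$.

**Assumption 1** (Ling et al., 2026). $C_{mm}=\sigma^2>0$ and $C_{ml}=\rho\sigma^2$ for $m\ne l$, where $0\le\rho<1$.

We use this assumption only where it is named. All proofs are in Appendix B.

### 2.1 How accurate is the Gaussian prediction?

**Theorem 1.** There is an absolute constant $K$ with the following property. For all $N,M,k$ and every $X\in[0,1]^{N\times M}$, the vectors $E$ and $G$ can be coupled so that
$$\sup_{F\in\mathcal F}\|F(E)-F(G)\|_2\le\eta:=\frac{K\,\ell(h)^2}{k}.$$
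In particular, $W_2(\mathrm{MAE},T)\le\eta$.

**Why the panel size does not matter.** One item has weight $1/k$, so $\eta$ is the weight of $O(\ell(h)^2)$ items. Relative to the sampling scale,
$$\eta/c(k)\le\sqrt2\,K\ell(h)^2/\sqrt h .$$
The proof transports $E$ to $G$ along paths that may be long, but on which each loss changes slowly. The second moment of this rate of change involves only two models at a time. Convexity lets us discard the part of each pair's contribution that could be large, because it has a favorable sign.

**Corollary 1.** For every score matrix:

**(a)** The means of $\mathrm{MAE}$ and $T$ differ by at most $\eta$. Their means over the worst $\alpha$-fraction of outcomes differ by at most $\eta/\sqrt\alpha$. For all $t$ and all $u>0$,
$$\Pr(T>t+u)-\eta^2/u^2\le\Pr(\mathrm{MAE}>t)\le\Pr(T>t-u)+\eta^2/u^2 .$$

**(b)** Let $\nu^2=M^{-2}\sum_{m,l}C_{ml}^2/\sqrt{C_{mm}C_{ll}}$, where the sum omits constant models. Then
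$$\frac{c(k)\nu}{\sqrt\pi}-\eta\le\mathrm{sd}(\mathrm{MAE})\le\sqrt{1-\frac2\pi}\;c(k)\nu+\eta .$$

Under Assumption 1, moreover:

**(c)** Let $Z,Z'$ be standard normal and $r_\rho(z)=\mathbb E|\sqrt\rho\,z+\sqrt{1-\rho}\,Z'|$. Then
$$W_2\big(\mathrm{MAE},\,c(k)\sigma r_\rho(Z)\big)\le\eta+c(k)\sigma/\sqrt M .$$

**(d)** If $\rho>0$, then, with a constant depending only on $\rho$ and $\sigma$,
$$\sup_t|\Pr(\mathrm{MAE}>t)-\Pr(T>t)|\le K_{\rho,\sigma}\big(\ell(h)^4/h\big)^{1/5}.$$

**What makes random sampling unstable.** By (b), the fluctuation of the MAE is governed by squared covariances. It can be large even if the common shift vanishes, as it does for two models with complementary scores. Part (c) shows that the large-$M$ law, which Ling et al. found inside the Gaussian model, is the true limit as $h$ and $M$ grow at any relative rate. They note that their analysis does not give this joint limit.

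### 2.2 Does the guarantee extend to BestRand?

**The procedure.** BestRand (Ling et al., 2026) draws a uniform pool $P$ of $N'=\min\{wk,N\}$ items and then $J$ independent uniform $k$-subsets of $P$. It returns the candidate $S^*$ whose mean scores on $p$ probe models are closest to the pool means in Euclidean norm.

To define its Gaussian counterpart, let $\tilde C$ be the joint score covariance of the targets and the probes, and put
$$a_0=\frac{k^2(N-N')}{N'(N-1)},\qquad a=\frac{k(N'-k)N}{N'(N-1)} .$$
Take independent $G^{(0)}\sim\mathcal N(0,a_0\tilde C)$ and $G^{(1)},\dots,G^{(J)}\sim\mathcal N(0,a\tilde C)$. Let $j^\circ\ge1$ minimize the Euclidean norm of the probe coordinates $G^{(j)}_{\rm pr}$. Put $T^*=k^{-1}\|G^{(0)}+G^{(j^\circ)}\|_{\rm av}$, where the average runs over the targets.

**Theorem 2.** Fix integers $p,J\ge1$ and $w\ge2$. Consider any sequence of benchmarks with $h\to\infty$ in which the total score variance of the probes is bounded away from zero. The number of targets and their scores are arbitrary. Then $S^*$, $T^*$ and a uniform subset $\mathcal S$ can be coupled so that
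$$\mathrm{MAE}(S^*)=T^*+O_P(\eta),\qquad \mathrm{MAE}(S^*)\le\mathrm{MAE}(\mathcal S)+O_P(\eta).$$

**Why this controls high-error risk.** If $u/\eta\to\infty$, then uniformly in $t$,
$$\Pr(\mathrm{MAE}(S^*)>t+u)\le\Pr(\mathrm{MAE}(\mathcal S)>t)+o(1).$$
This compares the actual tails of the two methods. It needs no assumption that the probes predict item difficulty.

## 3 Analysis of Optimality

Three questions remain about the form of Theorem 1: whether the rate can be improved, whether the vectors themselves can be made close, and whether distribution functions can be compared uniformly.

Let $X^{(r)}$ be the binary matrix with items $s\in\mathbb F_2^r$, models $m\in\mathbb F_2^r\setminus\{0\}$, and scores $s\cdot m\bmod 2$. It satisfies Assumption 1 with $\sigma=1/2$ and $\rho=0$.

**Theorem 3.**

1. *The rate is nearly optimal.* For every even $N$ and all $k$ and $M$, some binary matrix has $W_2(\mathrm{MAE},T)\ge1/(9k)$.
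2. *The vectors need not be close.* For $X^{(r)}$, every $k$ and every coupling, $\|E-G\|_{\rm av}>c(k)/20$ with probability at least $1-2^{1-M}$.
3. *No assumption-free Kolmogorov bound exists.* For $X^{(r)}$ with $k$ fixed and $r\to\infty$,
$$\sup_t|\Pr(\mathrm{MAE}>t)-\Pr(T>t)|\ge\tfrac12-o(1).$$

In part 2, the distance between the vectors has the same order as the MAE itself. Theorem 1 therefore cannot follow from a bound on that distance. Part 3 shows that the condition $\rho>0$ is needed in Corollary 1(d).

## 4 Conclusion

The Gaussian model predicts the MAE distribution to within the weight of polylogarithmically many items, for any benchmark and any model panel. The same accuracy carries over, in probability, to probe-guided selection from a finite pool.

## References

- L. Ambrosio, N. Gigli, G. Savaré (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.
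- T. Bonis (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. arXiv:1905.13615.
- V. Chernozhukov, D. Chetverikov, K. Kato, Y. Koike (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
- R. Eldan, D. Mikulincer, A. Zhai (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48.
- A. Giessing (2023). Gaussian and bootstrap approximations for suprema of empirical processes. arXiv:2309.01307.
- A. Giessing, J. Fan (2020). Bootstrapping $\ell_p$-statistics in high dimensions. arXiv:2006.13099.
- M. Ledoux, I. Nourdin, G. Peccati (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.* 25.
- X. Li, P. Ding (2017). General forms of finite population central limit theorems with applications to causal inference. arXiv:1610.04821.
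- X. Li, P. Ding, D. Rubin (2020). Rerandomization in $2^K$ factorial experiments. *Ann. Statist.* 48.
- G. Ling, S. Zhong, L. Yang, H. Yang, N. Li, Z. Huang (2026). Random is almost enough? Stable and low-cost benchmark compression via BestRand. arXiv:2611.00883.
- Z. Ling (2026). The multivariate Berry–Esseen theorem with an absolute constant. arXiv:2611.02195.
- M. Lopes, R. Masini (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.
- X. Lu, T. Liu, H. Liu, P. Ding (2023). Design-based theory for cluster rerandomization. *Biometrika* 110.
- V. Paulauskas, A. Račkauskas (1989). *Approximation Theory in the Central Limit Theorem*. Kluwer.
- T. Royen (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48.
- Y. Ruan (2026). Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions. arXiv:2611.33258.
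- M. Rudelson (1999). Random vectors in the isotropic position. *J. Funct. Anal.* 164.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Y. Wang, X. Li (2022). Rerandomization with diminishing covariate imbalance and diverging number of covariates. arXiv:2109.02578.
- Y. Wang, X. Li (2025). Asymptotic theory of the best-choice rerandomization using the Mahalanobis distance. arXiv:2312.02513.
- H. Ye, M. Austern (2025). Computable bounds for strong approximations with applications. arXiv:2508.03833.

## Appendix A. Limitations

We do not know whether the factor $\ell(h)^2$ can be removed. The constant $K$ is not optimized, so Theorem 1 gives a rate and not a practical numerical certificate. The tail bounds have additive errors, and we do not claim that the exponent in Corollary 1(d) is sharp. Theorem 2 keeps the numbers of probes and candidates fixed.

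## Appendix B. Full Proofs and Derivations

### B.1 Notation and basic conventions

The letter $K$ denotes absolute constants that may change. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $e_m$ for the coordinate vectors. The vectors $g,g'$ are standard normal in $\mathbb R^M$, independent of each other and of everything else.

Define a distance between the laws of random vectors by
$$d(Y,Y')=\inf_{\text{couplings}}\ \sup_{F\in\mathcal F}\|F(Y)-F(Y')\|_2 .$$
It satisfies the triangle inequality, by gluing couplings. The class $\mathcal F$ is invariant under translations and under $F\mapsto|a|^{-1}F(a\,\cdot)$. Hence:

- $d(aY,aY')=|a|\,d(Y,Y')$ for real $a$.
- Adding the same independent vector to both arguments does not increase $d$.
- If the conditional laws given a finitely valued variable $R$ are at distance at most $e(R)$, the unconditional laws are at distance at most $\|e(R)\|_2$.
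- In any coupling, $d(Y,Y')^2\le\mathbb E|Y-Y'|^2/M$.

By mollification, it suffices to take the supremum over *smooth* $F$, for which all derivatives of the $\psi_m$ of positive order are bounded. For these, $|\psi_m'|\le1$, $\psi_m''\ge0$ and $\int\psi_m''\le2$.

Besides textbook facts, we use three published results.

**Superposition principle** (Ambrosio et al., 2008, Theorem 8.2.1). Let $(\pi_t)_{t\in[0,1]}$ be weakly continuous probability measures on $\mathbb R^M$ that solve $\partial_t\pi_t+\mathrm{div}(v_t\pi_t)=0$ in distributions. Suppose $v$ is Borel and $\int_0^1\!\int|v_t|^q\,d\pi_t\,dt<\infty$ for some $q>1$. Then there is a random absolutely continuous path $\gamma$ with $\gamma_t\sim\pi_t$ for all $t$ and $\dot\gamma_t=v_t(\gamma_t)$ for almost every $t$.

**Matrix Khintchine inequality** (integrate the tail bound in Tropp, 2012, Theorem 4.1). For symmetric $n\times n$ matrices $A_i$ and independent uniform signs $\varepsilon_i$,
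$$\mathbb E\Big\|\sum_i\varepsilon_iA_i\Big\|^2\le K\ell(n)\Big\|\sum_iA_i^2\Big\|.$$

**Gaussian correlation inequality** (Royen, 2014). Under a centered Gaussian law, closed convex sets $U,V$ that are symmetric about the origin satisfy $\Pr(U\cap V)\ge\Pr(U)\Pr(V)$.

### B.2 Basic lemmas: how fast a loss can change

The first lemma is the main step. It bounds the rate of change of a loss through the operator norm of the velocity matrix. The speed of the vector itself is governed by the much larger Hilbert–Schmidt norm.

**Lemma B.1.** Let $B\succeq0$ and $\Omega=B^{1/2}$. Let $\Delta$ be an $M\times M$ matrix whose $m$-th row vanishes whenever $B_{mm}=0$, and put $H=\Delta\Omega+\Omega\Delta^\top$. Suppose numbers $\beta_{ml}\ge0$ satisfy
$$|e_m^\top Hu|\le\beta_{ml}\sqrt{u^\top Bu}\qquad\text{for all }u\in\mathrm{span}(e_m,e_l).\tag{B.1}$$
Put $\beta^2=M^{-2}\sum_{m,l}\beta_{ml}^2$. Then every smooth $F\in\mathcal F$ satisfies
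$$\|\nabla F(\Omega g)\cdot\Delta g\|_2\le\|\Delta\|/\sqrt M+2\beta .$$

**Proof.** Let $z_m$ and $\delta_m$ be the rows of $\Omega$ and $\Delta$, and let $\sigma_m=|z_m|$. Put $\hat z_m=z_m/\sigma_m$ and $a_m=H_{mm}/(2\sigma_m^2)$, both taken to be zero if $\sigma_m=0$. Derivatives of $\psi_m$ are always evaluated at $z_m\cdot g$.

First, remove the change of scale in each coordinate. Since $H_{mm}=2\delta_m\cdot z_m$, the vector $\delta_m^0=\delta_m-a_mz_m$ is orthogonal to $z_m$. Taking $u=e_m$ in (B.1) gives $|a_m|\sigma_m\le\beta_{ml}/2$ for every $l$, so $M^{-1}\sum_ma_m^2\sigma_m^2\le\beta^2/4$. If $\Delta^0$ has rows $\delta_m^0$, it follows that
$$\Big\|\frac1M\sum_m\psi_m'\,a_m\,z_m\cdot g\Big\|_2\le\frac\beta2,\qquad \zeta:=\frac{\|\Delta^0\|}{\sqrt M}\le\frac{\|\Delta\|}{\sqrt M}+\frac\beta2 .\tag{B.2}$$

Second, compute the second moment of the remaining part $R=M^{-1}\sum_m\psi'_m\,\delta^0_m\cdot g$. Put $q_{ml}=\delta_m^0\cdot z_l$. We use the Gaussian identity
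$$\mathbb E[(u\cdot g)(v\cdot g)f(g)]=(u\cdot v)\,\mathbb Ef(g)+\mathbb E\,\partial_u\partial_vf(g).$$
Because $q_{mm}=q_{ll}=0$, we have $\partial_{\delta_m^0}\partial_{\delta_l^0}(\psi_m'\psi_l')=q_{ml}q_{lm}\psi_m''\psi_l''$. Therefore
$$\mathbb ER^2=\mathbb E\Big|\frac1M\sum_m\psi_m'\delta_m^0\Big|^2+\frac1{M^2}\sum_{m,l}q_{ml}q_{lm}\,\mathbb E[\psi_m''\psi_l''].\tag{B.3}$$
The first term is at most $\zeta^2$.

Third, bound each pair term from above. If $z_m$ and $z_l$ are linearly dependent, the term vanishes. Otherwise let $\theta\in(0,\pi)$ be their angle. The joint density of $z_m\cdot g$ and $z_l\cdot g$ is at most $1/(2\pi\sigma_m\sigma_l\sin\theta)$, so
$$0\le\mathbb E[\psi_m''\psi_l'']\le\frac{2}{\pi\sigma_m\sigma_l\sin\theta}.\tag{B.4}$$
Next,
$$q_{ml}+q_{lm}=H_{ml}-(a_m+a_l)B_{ml}
=\tfrac12e_m^\top H\Big(e_l-\frac{B_{ml}}{\sigma_m^2}e_m\Big)+\tfrac12e_l^\top H\Big(e_m-\frac{B_{ml}}{\sigma_l^2}e_l\Big).$$
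The two vectors in parentheses have $B$-lengths $\sigma_l\sin\theta$ and $\sigma_m\sin\theta$. By symmetry, assume $\sigma_l\le\sigma_m$. Then (B.1) gives
$$q_{ml}q_{lm}=q_{ml}(q_{ml}+q_{lm})-q_{ml}^2\le\sigma_l|\delta_m^0\cdot\hat z_l|\cdot\tfrac12\sigma_m\sin\theta\,(\beta_{ml}+\beta_{lm}).$$
This one-sided bound suffices because the expectation in (B.4) is nonnegative. For all $m,l$ we obtain
$$q_{ml}q_{lm}\,\mathbb E[\psi_m''\psi_l'']\le\frac1\pi\big(|\delta_m^0\cdot\hat z_l|+|\delta_l^0\cdot\hat z_m|\big)(\beta_{ml}+\beta_{lm}).$$

Finally, $M^{-1}\sum_m(\delta_m^0\cdot\hat z_l)^2\le\zeta^2$ for each $l$. By Cauchy–Schwarz, (B.3) is at most $\zeta^2+(4/\pi)\zeta\beta\le(\zeta+\beta)^2$. Combining this with (B.2) proves the lemma. ∎

We now measure the cost of changing a covariance. For $A,\hat A\succeq0$, $H=A-\hat A$ and $\lambda>0$, define
$$\omega(\lambda)=\big\|(A+\lambda MI)^{-1/2}H(A+\lambda MI)^{-1/2}\big\|,$$
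$$\beta_{ml}=\sup\{|e_m^\top Hu|:\ u\in\mathrm{span}(e_m,e_l),\ u^\top Au\le1\},$$
$$D(A,\hat A)^2=\sum_{j\in\mathbb Z}2^j\min\{1,\omega(2^j)^2\}+\frac1{M^2}\sum_{m,l}\beta_{ml}^2 .$$

**Lemma B.2.** Suppose $D=D(A,\hat A)<\infty$, and put $B=A+\hat A$ and $\Omega=B^{1/2}$. There is a matrix $\Delta$, depending measurably on $(A,\hat A)$, such that $\Delta\Omega+\Omega\Delta^\top=H$, $\|\Delta\|^2\le8MD^2$, and
$$\|\nabla F(\Omega g)\cdot\Delta g\|_2\le4D\qquad\text{for all smooth }F\in\mathcal F .$$

**Proof.** Let $Q_j$ be the spectral projection of $B$ for the interval $(2^{j-1}M,2^jM]$, and let $\Pi_j=\sum_{i\le j}Q_i$. With $B^{-1/2}$ taken on the range of $B$, define
$$\Delta=\sum_j\Delta_j,\qquad\Delta_j=(\Pi_j-\tfrac12Q_j)HQ_jB^{-1/2}.$$
Since $H$ vanishes on $\ker B$, we have $\Delta\Omega+\Omega\Delta^\top=\sum_{i,j}Q_iHQ_j=H$. If $B_{mm}=0$, then $e_m\in\ker B$ and the $m$-th row of $\Delta$ is zero.

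For a unit vector $v$ in the range of $\Pi_j$,
$$|v^\top Hv|\le\min\big\{v^\top Bv,\ \omega(2^j)\,v^\top(A+2^jMI)v\big\}\le2^{j+1}M\min\{1,\omega(2^j)\}.$$
This bounds $\|\Pi_jH\Pi_j\|$, so $\|\Delta_j\|^2\le8M2^j\min\{1,\omega(2^j)^2\}$. The $Q_j$ are mutually orthogonal, so $\Delta\Delta^\top=\sum_j\Delta_j\Delta_j^\top$ and
$$\|\Delta\|^2\le8M\sum_j2^j\min\{1,\omega(2^j)^2\}.$$
Condition (B.1) holds because $A\preceq B$. Lemma B.1 and Cauchy–Schwarz now give the bound $\sqrt{12}\,D\le4D$. ∎

A *uniform matching of size $n$* is a uniformly random list of $n$ disjoint pairs of items.

**Lemma B.3.** Let $\hat A=\sum_{i=1}^ny_iy_i^\top$ and $A=\mathbb E\hat A$. Suppose that either

1. the $y_i\in[-1,1]^M$ are independent, or
2. $y_i=X_{s_i}-X_{t_i}$, where $(s_i,t_i)_{i\le n}$ is a uniform matching.

Then $\|D(A,\hat A)\|_2\le K\ell(n)$. The same bound holds with $\hat A$ replaced by any conditional expectation of $\hat A$.

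**Proof.** We prove that
$$\|\beta_{ml}\|_2\le K,\qquad\|\omega(\lambda)\|_2^2\le K\ell(n)/\lambda\quad\text{for }\lambda\ge\ell(n).\tag{B.5}$$
Both quantities are seminorms of $H$ on the symmetric matrices that vanish on $\ker A$. Hence (B.5) passes to conditional expectations by Jensen's inequality.

To see that (B.5) suffices, split the dyadic sum in $D^2$. The terms with $2^j<\ell(n)$ total at most $2\ell(n)$. Since $\|H\|\le nM$, we have $\omega(\lambda)\le n/\lambda$, so the terms with $2^j>n^2$ total at most $2$. There are $O(\ell(n))$ other terms, each with mean $O(\ell(n))$.

*Case 1.* For fixed $u$,
$$\mathbb E(e_m^\top Hu)^2=\sum_i\mathrm{Var}\big(y_{im}\,(y_i\cdot u)\big)\le u^\top Au .$$
Summing over an $A$-orthonormal basis of $\mathrm{span}(e_m,e_l)$, modulo null vectors, gives $\mathbb E\beta_{ml}^2\le2$.

For $\omega$ we follow Rudelson (1999). The vectors $v_i=(A+\lambda MI)^{-1/2}y_i$ satisfy $|v_i|^2\le1/\lambda$ and $\|\sum_iv_iv_i^\top\|\le1+\omega(\lambda)$. Symmetrize, and apply the matrix Khintchine inequality on their span, which has dimension at most $n$. This gives
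$$\|\omega(\lambda)\|_2^2\le K\ell(n)\lambda^{-1}\big(1+\|\omega(\lambda)\|_2\big),$$
and (B.5) follows.

*Case 2.* We compare the matching with independent pairs. Fix one of the seminorms above, and write $[\![Y]\!]$ for the $L^2$ norm of its value at a random matrix $Y$. For a pair $e=\{s,t\}$, put
$$Z(e)=(X_s-X_t)(X_s-X_t)^\top-A/n .$$
For $b\le n$, let $f(b)$ be $[\![\sum_{i\le b}Z(e^i)]\!]$ for a uniform matching $e^1,\dots,e^b$. Let $f_0(b)$ be the same quantity for independent uniform pairs. We claim that
$$f(b)\le2f_0(b)\qquad\text{if }b\le\max\{1,N/16\}.\tag{B.6}$$

This is trivial for $b=1$. Otherwise, draw $b$ independent uniform pairs. Let $\mathcal I$ index those that are disjoint from all the others, and let $b'=|\mathcal I|$. Two independent pairs meet with probability at most $4/N$, so $\mathbb Eb'\ge3b/4$.

Condition on $\mathcal I$. By invariance under permutations of the items, $(e^i)_{i\in\mathcal I}$ is a uniform matching. Given this matching as well, each other pair is uniform among the pairs of unmatched items. Let $U$ be the mean of $Z$ over such pairs. Then
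$$\mathbb E\Big[\sum_{i\le b}Z(e^i)\ \Big|\ \mathcal I,(e^i)_{i\in\mathcal I}\Big]=\sum_{i\in\mathcal I}Z(e^i)+(b-b')U .$$
Since $4b\le N$, the matching can be extended uniformly by $b$ further pairs. The matrix $bU$ is the conditional mean of their sum, so $[\![U]\!]\le f(b)/b$ given $\mathcal I$. Averaging over the sub-matchings of size $b'$ of a matching of size $b$ gives $f(b')\ge(b'/b)f(b)$.

By Jensen's inequality, the independent sum therefore has conditional norm at least $(2b'/b-1)f(b)$ given $\mathcal I$. Averaging over $\mathcal I$ proves (B.6).

A matching of size $n\le N/2$ splits into at most 16 groups to which (B.6) applies. Also $f_0(b)\le f_0(n)$ by Jensen's inequality. Hence $f(n)\le32f_0(n)$, and Case 1 applies. ∎

### B.3 Proof of Theorem 1

The proof has three parts. We construct two basic replacements, use them to treat sums with random signs, and reduce sampling without replacement to such sums.

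#### B.3.1 Two replacements

**Proposition B.4.** Let $Y$ be a random vector, which may depend on the matrices in (a) and on the vectors $y_i$ in (b).

**(a)** For bounded random matrices $A,\hat A\succeq0$,
$$d\big(Y+\hat A^{1/2}g,\ Y+A^{1/2}g\big)\le K\|D(A,\hat A)\|_2 .$$

**(b)** Let $y_1,\dots,y_n\in[-1,1]^M$ be random, and put $A=\frac13\sum_iy_iy_i^\top$. Let $U_1,\dots,U_n$ be independent and uniform on $[-1,1]$, independent of $(Y,y_1,\dots,y_n)$. Then
$$d\Big(Y+\sum_iU_iy_i,\ Y+A^{1/2}g\Big)\le K\ell(n).$$

**Proof.** Interpolate by $Y_t=c_t+\Sigma_t^{1/2}g$ for $t\in[0,1]$. In (a), take $c_t=Y$ and $\Sigma_t=tA+(1-t)\hat A$. In (b), take
$$c_t=Y+\sqrt{1-t}\sum_iU_iy_i,\qquad\Sigma_t=tA,\qquad\hat A=\sum_i\frac{1-U_i^2}{2}\,y_iy_i^\top .$$
In (b), Lemma B.3 applied conditionally on the $y_i$ gives $\|D\|_2\le K\ell(n)$, where $D=D(A,\hat A)$. In both cases it therefore suffices to prove $d(Y_0,Y_1)\le K\|D\|_2$, and we may assume $\|D\|_2<\infty$.

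For $f\in C_c^\infty(\mathbb R^M)$ and $0<t<1$,
$$\frac{d}{dt}\mathbb Ef(Y_t)=\tfrac12\,\mathbb E\langle A-\hat A,\nabla^2f(Y_t)\rangle.\tag{B.7}$$
In (a), this is the Gaussian interpolation formula. In (b), one also uses the identity $\mathbb E[U\phi(U)]=\mathbb E[\frac{1-U^2}{2}\phi'(U)]$.

Put $B=A+\hat A$ and $\kappa_t=\min\{t,1-t\}/3$. Then $\Sigma_t\succeq\kappa_tB$; in (b) this holds because $\hat A\preceq\frac32A$. Take $\Omega$ and $\Delta$ from Lemma B.2. Without changing the joint law of $(A,\hat A,Y_t)$, we can write
$$Y_t=b_t+\sqrt{\kappa_t}\,\Omega g,\qquad b_t=c_t+(\Sigma_t-\kappa_tB)^{1/2}g' .$$
Gaussian integration by parts shows that (B.7) equals $\mathbb E[\nabla f(Y_t)\cdot V_t]$, where $V_t=\kappa_t^{-1/2}\Delta g$.

The laws of $Y_t$ thus solve the continuity equation with $v_t(y)=\mathbb E[V_t\mid Y_t=y]$. A jointly Borel version is obtained by taking $t$ uniform and conditioning on $(t,Y_t)$. Since $\mathbb E|V_t|^2\le8M^2\|D\|_2^2/\kappa_t$, the superposition principle applies with $q=3/2$.

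The resulting path $\gamma$ does not depend on $F$. For smooth $F\in\mathcal F$, the inequalities of Minkowski and Jensen give
$$\|F(\gamma_1)-F(\gamma_0)\|_2\le\int_0^1\|\nabla F(Y_t)\cdot V_t\|_2\,dt\le4\|D\|_2\int_0^1\kappa_t^{-1/2}dt .$$
The last step applies Lemma B.2, conditionally on $(b_t,A,\hat A)$, to the loss $x\mapsto\kappa_t^{-1/2}F(b_t+\sqrt{\kappa_t}\,x)$, which belongs to $\mathcal F$. The integral is a finite constant. ∎

#### B.3.2 Sums with random signs

**Proposition B.5.** Let $y_1,\dots,y_n\in[-1,1]^M$ be fixed, and put $\Gamma=\sum_iy_iy_i^\top$. For independent uniform signs $\varepsilon_i$,
$$d\Big(\sum_i\varepsilon_iy_i,\ \Gamma^{1/2}g\Big)\le K\ell(n)^2 .$$

**Proof.** We reveal each sign through a martingale with uniform steps. Let $U_0,U_1,\dots$ be independent and uniform on $[-1,1]$, and put
$$\xi_0=0,\qquad r_j=1-|\xi_j|,\qquad\xi_{j+1}=\xi_j+r_jU_j .$$
This martingale stays in $[-1,1]$. With $\mathrm{sign}(0)=1$, we have $r_{j+1}\le r_j(1-\mathrm{sign}(\xi_j)U_j)$. Since $\mathbb E\sqrt{1+U_0}=2\sqrt2/3<1$,
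$$\tau_j:=1-\mathbb E\xi_j^2\le2\,\mathbb E\sqrt{r_j}\le2\,(2\sqrt2/3)^j .$$
Hence $\xi_j$ converges to a uniform sign $\varepsilon$. Moreover, $\mathbb E(\varepsilon-\xi_j)^2=\tau_j$ and $\tau_j-\tau_{j+1}=\mathbb Er_j^2/3$.

Take independent copies indexed by $i\le n$, and put
$$Z_j=\sum_i\xi_{i,j}\,y_i+\sqrt{\tau_j}\,\Gamma^{1/2}g' .$$
Then $Z_{j+1}=Y+\sum_iU_{i,j}r_{i,j}y_i$, where $Y=\sum_i\xi_{i,j}y_i+\sqrt{\tau_{j+1}}\,\Gamma^{1/2}g'$.

Proposition B.4(b) replaces the last sum by $\hat A^{1/2}g$, where $\hat A=\frac13\sum_ir_{i,j}^2y_iy_i^\top$. Proposition B.4(a) and Case 1 of Lemma B.3 then replace $\hat A$ by its mean $(\tau_j-\tau_{j+1})\Gamma$. The result has the law of $Z_j$, so $d(Z_{j+1},Z_j)\le K\ell(n)$.

Choose $j_0\le K\ell(n)$ with $\tau_{j_0}\le1/n$. Then $d(Z_{j_0},\sum_i\varepsilon_iy_i)\le2\sqrt{n\tau_{j_0}}\le2$. Since $Z_0\sim\mathcal N(0,\Gamma)$, summing over $j<j_0$ finishes the proof. ∎

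#### B.3.3 Sampling without replacement

For $0\le k\le N$, let $L_k=\sum_{s\in\mathcal S}(X_s-\mu)$ for a uniform $k$-subset, and put
$$\Lambda_k=\frac{k(N-k)}{N-1}\,C,\qquad d_k=d(L_k,\Lambda_k^{1/2}g).$$
We have $d_0=d_N=0$. Taking complements gives $d_k=d_{N-k}$.

Suppose $1\le k\le N/2$. A uniform $k$-subset is obtained by drawing a uniform matching $(s_i,t_i)_{i\le k}$ and keeping one item of each pair at random. Thus
$$L_k=\tfrac12L_{2k}+\tfrac12\sum_{i\le k}\varepsilon_iy_i,\qquad y_i=X_{s_i}-X_{t_i},$$
where $L_{2k}$ is the centered sum over the matched items. We make three replacements.

1. Conditionally on the matching, Proposition B.5 replaces $\sum_i\varepsilon_iy_i$ by $\hat A^{1/2}g$, where $\hat A=\sum_iy_iy_i^\top$. The cost is $K\ell(k)^2$.
2. Proposition B.4(a) and Case 2 of Lemma B.3 replace $\hat A$ by its mean $A=\frac{2kN}{N-1}C$. The cost is $K\ell(k)$.
3. The Gaussian term is now independent of $L_{2k}$. We replace $L_{2k}$ by an independent $\mathcal N(0,\Lambda_{2k})$ vector at cost $d_{2k}/2$.

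Since $\frac14(\Lambda_{2k}+A)=\Lambda_k$, we obtain
$$d_k\le\tfrac12d_{2k}+K\ell(k)^2\qquad(1\le k\le N/2).\tag{B.8}$$

For general $k$, put $h_0=h$ and $h_{j+1}=\min\{2h_j,N-2h_j\}$, stopping if zero is reached. Then $h_j\le\min\{2^jh,N/2\}$ and $d_{2h_j}=d_{h_{j+1}}$. For fixed $X$, the numbers $d_0,\dots,d_N$ are finite. Iterating (B.8) therefore gives
$$d_k=d_h\le K\sum_{j\ge0}2^{-j}\ell(2^jh)^2\le K\ell(h)^2 .$$
Finally, $E=L_k/k$ and $\Lambda_k/k^2=c(k)^2C$. Doubling the constant ensures that an actual coupling attains the bound. ∎

### B.4 Proof of Corollary 1

**(a)** The quantile functions of $\mathrm{MAE}$ and $T$ are within $\eta$ in $L^2(0,1)$. Cauchy–Schwarz gives the statements about means. Chebyshev's inequality, applied in the coupling, gives the tail bounds.

**(b)** Standard normals with correlation $r$ satisfy the classical formula
$$\mathrm{Cov}(|Z|,|Z'|)=\tfrac2\pi\big(\sqrt{1-r^2}+r\arcsin r-1\big).$$
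The bracket has second derivative $(1-r^2)^{-1/2}$, so it is a power series in $r^2$ with nonnegative coefficients. The covariance thus lies between $r^2/\pi$ and $(1-2/\pi)r^2$. Sum over pairs of models and use $|\mathrm{sd}(\mathrm{MAE})-\mathrm{sd}(T)|\le\eta$.

**(c)** As in Ling et al. (2026), write
$$T_0:=\frac{T}{c(k)\sigma}=\frac1M\sum_m\big|\sqrt\rho\,Z+\sqrt{1-\rho}\,Z_m\big|$$
with independent standard normals. Given $Z$, this has mean $r_\rho(Z)$ and variance at most $1/M$. The triangle inequality gives (c).

**(d)** We first show that every interval $I$ of length $u$ satisfies
$$\Pr(T_0\in I)\le K_\rho\sqrt u .\tag{B.9}$$

Suppose $M\ge1/u$, and condition on $Z_1,\dots,Z_M$. Let $\hat\Phi$ be their empirical distribution function and $\Phi$ the standard normal one. Then $T_0$ is convex in $Z$, with derivative $\sqrt\rho\,(1-2\hat\Phi(-bZ))$, where $b=\sqrt{\rho/(1-\rho)}$.

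By convexity, the set of $Z$ on which $T_0\in I$ and the derivative exceeds $\sqrt{\rho u}$ in absolute value has length at most $2\sqrt{u/\rho}$. If the derivative does not exceed this level, then
$$|1-2\Phi(-bZ)|\le\sqrt u+2\|\hat\Phi-\Phi\|_\infty .$$
This event has conditional probability at most $K_\rho(\sqrt u+\|\hat\Phi-\Phi\|_\infty)$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\|\hat\Phi-\Phi\|_\infty\le K/\sqrt M\le K\sqrt u$, which proves (B.9) in this case.

Suppose $M<1/u$. It suffices to bound the density of $T_0$ by $K_\rho\sqrt M$, which is immediate for $M=1$. For $M\ge2$, polar coordinates give $T_0=\chi\Theta$, where $\chi$ has the chi distribution with $M$ degrees of freedom and is independent of $\Theta>0$. The density of $\chi$ is bounded by an absolute constant. Hence the density of $T_0$ is at most
$$K\,\mathbb E\Theta^{-1}=K\,\mathbb ET_0^{-1}\big/\mathbb E\chi^{-1}\le K\sqrt M\,\mathbb ET_0^{-1}.$$
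By exchangeability and Jensen's inequality, $\mathbb ET_0^{-1}$ is at most its value for $M=2$. That value is finite because $\rho<1$. This proves (B.9).

By (a) and (B.9), the Kolmogorov distance is at most $K_\rho\sqrt u+K\ell(h)^4/(\sigma^2hu^2)$. Take $u=(\ell(h)^4/h)^{2/5}$. ∎

### B.5 Proof of Theorem 2

Form a panel of $2pM$ columns, with $p$ copies of each target and $M$ copies of each probe. The class $\mathcal F$ of this panel contains half of the target MAE, with any shift. It also contains each probe coordinate divided by $2p$. We apply the preceding results to this panel and keep writing $\|\cdot\|_{\rm av}$ for the average over the targets.

*First, couple the candidates.* Let $\bar X_P$ be the pool mean and $S_1,\dots,S_J$ the candidates. Put
$$V^{(0)}=k(\bar X_P-\mu),\qquad V^{(j)}=\sum_{s\in S_j}(X_s-\bar X_P).$$
Then $k\,\mathrm{MAE}(S_j)=\|V^{(0)}+V^{(j)}\|_{\rm av}$. BestRand selects an index $j^*\ge1$ that minimizes $|V^{(j)}_{\rm pr}|$. Since $w\ge2$, we have $\min\{k,N'-k\}=h$.

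Draw a uniform matching of size $h$ inside $P$. Unconditionally, it is a uniform matching of the benchmark. Let $\hat A$ and $A$ be its matrices from Lemma B.3, and put $\hat A_P=\mathbb E[\hat A\mid P]$. With $\vartheta=k(N'-k)/(2hN')\le\frac12$,
$$\mathrm{Cov}(V^{(1)}\mid P)=\vartheta\hat A_P,\qquad\vartheta A=a\tilde C .$$
Apply Theorem 1 within the pool and then Proposition B.4(a). The conditional law of $V^{(1)}$ is within $d$-distance $K\ell(h)^2+KD(A,\hat A_P)$ of $\mathcal N(0,a\tilde C)$. By Lemma B.3, this bound has $L^2$ norm at most $K\ell(h)^2$.

Given $P$, use a coupling that attains twice this bound, independently for each $j$. The resulting $G^{(1)},\dots,G^{(J)}$ are independent $\mathcal N(0,a\tilde C)$ vectors, independent of $P$. For each $j$,
$$\|V^{(0)}+V^{(j)}\|_{\rm av}-\|V^{(0)}+G^{(j)}\|_{\rm av}=O_P(\ell(h)^2),\qquad|V^{(j)}_{\rm pr}-G^{(j)}_{\rm pr}|=O_P(\ell(h)^2).\tag{B.10}$$

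*Second, compare the selected indices.* Since $a\ge h/2$, the probe errors in (B.10) are $o_P(\sqrt a)$. The covariance of $G^{(j)}_{\rm pr}/\sqrt a$ stays in a compact set of nonzero $p\times p$ matrices. Along any subsequence on which it converges, the norms $|G^{(j)}_{\rm pr}|/\sqrt a$ converge in law to independent variables without atoms. These have no ties, so $\Pr(j^*\ne j^\circ)\to0$. Therefore
$$k\,\mathrm{MAE}(S^*)=\|V^{(0)}+G^{(j^\circ)}\|_{\rm av}+O_P(\ell(h)^2).$$

*Third, replace the pool error.* If $N'=N$, then $V^{(0)}=G^{(0)}=0$. Otherwise $N'=wh$, and Theorem 1 gives $d(V^{(0)},G^{(0)})\le K\ell(wh)^2$. The vector $G^{(j^\circ)}$ is independent of $V^{(0)}$, so adding it preserves this bound. Gluing the couplings gives $\mathrm{MAE}(S^*)=T^*+O_P(\eta)$.

*Fourth, compare with random sampling.* Given $G^{(2)},\dots,G^{(J)}$, the event $\{j^\circ=1\}$ is, up to a null set, a closed symmetric convex condition on $(G^{(0)},G^{(1)})$. So is $\{\|G^{(0)}+G^{(1)}\|_{\rm av}\le kt\}$. Also $a_0+a=k^2c(k)^2$. By symmetry among the candidates and the Gaussian correlation inequality,
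$$\Pr(T^*\le t)=J\Pr\big(\|G^{(0)}+G^{(1)}\|_{\rm av}\le kt,\ j^\circ=1\big)\ge\Pr(T\le t).$$
Hence $T^*\le T$ in the quantile coupling. Gluing this to the coupling of $T$ and $\mathcal S$ from Theorem 1 completes the proof. ∎

### B.6 Proof of Theorem 3

**Part 1.** Take $M$ identical columns with $N/2$ ones. Then $k\,\mathrm{MAE}\in\frac12\mathbb Z$, while $kT=|Y|$ with $Y\sim\mathcal N(0,v)$ and $v=\frac{k(N-k)}{4(N-1)}\ge\frac14$. The distance from $y$ to $\frac12\mathbb Z$ is at least $|\sin2\pi y|/(2\pi)$. Hence
$$k^2\,W_2(\mathrm{MAE},T)^2\ge\frac{\mathbb E\sin^2(2\pi Y)}{4\pi^2}=\frac{1-e^{-8\pi^2v}}{8\pi^2}>\frac1{81}.$$

**Part 2.** The vector $2G/c(k)$ is standard normal, so its density is at most $(2\pi)^{-M/2}$. An $\ell_1$ ball of radius $M/10$ has volume $(M/5)^M/M!\le(e/5)^M$. For each fixed $x$,
$$\Pr\big(\|G-x\|_{\rm av}\le c(k)/20\big)\le\Big(\frac{e}{5\sqrt{2\pi}}\Big)^M\le4^{-M}.$$
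The vector $E$ takes at most $2^N=2^{M+1}$ values. A union bound proves the claim for every coupling.

**Part 3.** With probability tending to one, the $k$ sampled items are linearly independent over $\mathbb F_2$. On this event, the map $m\mapsto(s\cdot m)_{s\in\mathcal S}$ takes every value in $\mathbb F_2^k$ equally often as $m$ ranges over $\mathbb F_2^r$. The omitted index $m=0$ always gives the zero vector. The MAE then equals a number that depends only on $k$ and $r$. Its law has an atom of mass $1-o(1)$, whereas the law of $T$ is continuous. ∎

## Appendix C. Related Work

### C.1 Benchmark compression and finite-population sampling

The error model, the limit law in Corollary 1(c), and BestRand are due to Ling et al. (2026). Their normal approximation rests on Hájek's finite-population central limit theorem (see Li and Ding, 2017). Wang and Li (2022) quantify that theorem over convex sets, with bounds that grow polynomially with the dimension. Wang and Li (2025) apply such bounds to best-choice rerandomization, the analogue of BestRand in experimental design. For scalar sums drawn without replacement, Ye and Austern (2025) give Wasserstein bounds at the usual rate.

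Gaussian peakedness and correlation arguments are established tools in rerandomization (Li, Ding and Rubin, 2020; Lu et al., 2023). The fourth step of Appendix B.5 follows that line. What Theorem 2 adds is the transfer to the actual procedure at precision $\eta$, uniformly in the number of targets.

### C.2 High-dimensional Gaussian approximation

The results in this subsection concern sums of $n$ independent vectors.

Z. Ling (2026) proves the Berry–Esseen inequality over convex sets with an absolute constant. Its third-moment term is still at least $\mathrm{rank}(C)^{3/2}/\sqrt n$. Chernozhukov et al. (2026) and Lopes and Masini (2026) obtain rates near $n^{-1/2}$ over rectangles with arbitrary covariance. Applied to the $2^M$ facets of an $\ell_1$ ball, their logarithmic factors become powers of $M$. The bounds of Giessing and Fan (2020) for $\ell_p$ norms depend on the rank of the covariance.

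The closest dimension-free statement is that of Giessing (2023). He states a Kolmogorov bound for suprema whose leading term is $n^{-1/6}$ divided by the standard deviation of the Gaussian supremum. This exponent is classical in Banach spaces (Paulauskas and Račkauskas, 1989). Theorem 1 uses a different metric, which Theorem 3(3) shows to be unavoidable without assumptions, and it resolves the normalized law down to the scale $\ell(h)^2/\sqrt h$. In Kolmogorov distance, Corollary 1(d) has exponent $1/5$.

Bonis (2020) and Eldan et al. (2020) bound Wasserstein distances between the vectors. Ruan (2026) controls all spectral projections in one coupling. By Theorem 3(2), closeness of the full vectors is not available in our setting.

## Appendix D. Novelty and Contribution

Several ingredients of the proof are known:

- Embedding a sum in a martingale and replacing conditional covariances by their means is the approach of Eldan et al. (2020).
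- Bounding transport along an interpolation through a Stein kernel follows Ledoux et al. (2015).
- Identity (B.3) is the finite-dimensional Skorokhod isometry.
- The bound on $\omega$ for independent vectors is Rudelson's argument.
- Lopes and Masini (2026) use a covariance discrepancy on pairs of coordinates that is similar to $\beta_{ml}$.

To our knowledge, Lemma B.1 is new. So is its consequence, Theorem 1: one Gaussian coupling that is nearly optimal for all separable convex Lipschitz losses, in any dimension and with any covariance.
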